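\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath}

\title{A sharp unified bound for conjugate gradient and accelerated gradient
beyond quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\R{{\mathbb{R}}}
\renewcommand\a{{\bf a}}
\renewcommand\c{{\bf c}}
\renewcommand\d{{\bf d}}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\h{{\bf h}}
\renewcommand\u{{\bf u}}
\renewcommand\v{{\bf v}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\eps{\epsilon}
\newcommand\spn{\mathop{\rm span}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
Karimi and Vavasis found a potential that contracts by the factor
$(1+\sqrt q)^{-1}$ per step for accelerated gradient on smooth strongly convex
functions and for conjugate gradient (CG) on quadratics. Here $q$ is the
reciprocal of the condition number. We remove the restriction to quadratics,
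taking CG to mean minimization over the span of the gradients seen so far, and
we determine the best possible factor for every $q$. It is $1-s^2$, where
$(1-s^2)(1+2qs+s^2)=(1-q)^2$, so that $s^2\sim\sqrt{2q}$ as $q\to0$. One
potential contracts by this factor for both CG and a retuned accelerated
gradient method, and an explicit function shows that CG can be no faster.
It follows that CG, which is optimal on quadratics and on smooth convex
functions, is not optimal on smooth strongly convex functions.

We also determine the exact rate on this class when a variable preconditioner
turns each gradient through an angle of at most $\arcsin\delta$. For small $q$,
the rate of Karimi and Vavasis persists up to the threshold
$\delta\sim(\sqrt2-1)q^{1/4}$ and fails beyond it.
\end{abstract}

\section{Conjugate gradient for nonquadratic functions}

Hestenes and Stiefel \cite{HS} devised conjugate gradient (CG) for positive
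definite quadratic functions. Its $k$th iterate minimizes the objective over
$$\x_0+\spn\{\nabla f(\x_0),\ldots,\nabla f(\x_{k-1})\}.$$
This property makes sense for other objectives, and we use it as the definition
of CG. We call the original recurrence ``linear CG.''

The objectives considered here are the differentiable $f:\R^n\to\R$ such that
\begin{equation}
\frac\ell2\|\x-\y\|^2\le f(\y)-f(\x)-\nabla f(\x)^T(\y-\x)\le\frac L2\|\x-\y\|^2
\label{eq:class}
\end{equation}
for all $\x,\y$, where $0<\ell<L$. Let $\x^*$ be the minimizer, and put
$$q=\ell/L,\qquad C_0=(\ell/2)\|\x_0-\x^*\|^2+f(\x_0)-f(\x^*).$$
Karimi and Vavasis \cite[Theorem 1]{KV16} used a single potential to prove
\begin{equation}
f(\x_k)-f(\x^*)\le C_0(1+\sqrt q)^{-(k-1)}
\label{eq:KV}
\end{equation}
for Nesterov's accelerated gradient method (AG) and, when $f$ is quadratic,
for CG. They named nonlinear CG and variable preconditioning as directions in
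which their analysis might be extended.

Their later paper \cite{KV17} obtains the factor $1-\sqrt q$ and covers geometric
descent and an idealized subspace method for general $f$. Diakonikolas and
Orecchia \cite{DO} give another joint analysis of CG and AG, and Kuruzov,
Dorofeev and Gasnikov \cite{KDG} study which search subspaces yield
acceleration. Drori and Taylor \cite{DT20} treat CG in our sense under the name
``greedy first-order method.'' They show that it is exactly optimal when
$\ell=0$. For $\ell>0$ their bounds are computed numerically, by one
semidefinite program for each number of steps.

Methods with fixed coefficients are better understood. Pokutta and Stellato
\cite{PS} found the exact asymptotic factor of AG with its standard constants,
which is $1-\frac43\sqrt q+o(\sqrt q)$. Other constants give
$1-\sqrt{2q}+o(\sqrt q)$ \cite{PPR,DSZ}. The triple momentum method \cite{TMM}
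attains $(1-\sqrt q)^2$, and no first-order method has a smaller factor in high
dimension \cite{DT22}. As far as we know, the position of CG on this scale has
not been determined. Our main theorem determines it.

\begin{theorem}\label{thm:main}
Let $s$ be the unique solution in $(0,1)$ of
\begin{equation}
(1-s^2)(1+2qs+s^2)=(1-q)^2.
\label{eq:quartic}
\end{equation}
\begin{enumerate}
\item[(a)] For every $f$ satisfying \eqref{eq:class}, quadratic or not, both CG
and the AG method of Section~\ref{sec:ag} satisfy
$$f(\x_k)-f(\x^*)\le\frac{1-q}{1-s}\,C_0\,(1-s^2)^{k-1},\qquad k=1,2,\ldots.$$
\item[(b)] For every $N$ there are an $f:\R^{N+2}\to\R$ satisfying
\eqref{eq:class} and an $\x_0\ne\x^*$ for which CG gives, for all $k\le N$,
$$f(\x_k)-f(\x^*)\ge(1-s^2)^k\,(f(\x_0)-f(\x^*))\ge\tfrac12C_0(1-s^2)^k.$$
\end{enumerate}
\end{theorem}

To locate $s$, consider
$$H(t)=(1-q)^2-(1-t^2)(1+2qt+t^2)=t^4+2qt^3-2qt+q^2-2q.$$
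This polynomial is convex on $[0,1]$ with $H(0)<0<H(1)$, so $s$ is well defined.
We have $s^4=2q-q^2+2qs(1-s^2)$. Also $H(t)>0$ when $t^2=2\sqrt q-q$, because
then $1+2qt+t^2<(1+\sqrt q)^2$. Therefore
$$(1-\sqrt q)^2<1-s^2<1-\sqrt{2q-q^2},\qquad
s^2=\sqrt{2q}+\tfrac12(2q)^{3/4}+O(q).$$
So CG falls short of the optimal factor for every condition number. At
$L/\ell=10$, the factor in \eqref{eq:KV} is $0.760$, that of \cite{KV17} is
$0.684$, the exact factor of standard AG is $0.564$ \cite{PS}, ours is $0.490$,
and the optimal one is $0.468$. A second choice of constants in our proof gives
\begin{equation}
f(\x_k)-f(\x^*)\le(1-q)\,C_0\left(1-\sqrt{2q-q^2}\right)^{k-1}
\label{eq:simple}
\end{equation}
for both methods, which is smaller than \eqref{eq:KV} for every $k\ge1$.

The contribution of Theorem~\ref{thm:main} is the exact rate of CG, together
with a potential that attains it and also applies to AG. The AG method itself
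sets no new record, and by \cite{PS} it could not satisfy part (a) for small $q$
without retuning.

Our second theorem concerns {\em flexible CG}, in which the $k$th gradient in
the span is replaced by an arbitrary $\z_k\ne{\bf0}$ with
\begin{equation}
|\z_k^T\nabla f(\x_k)|\ge\sqrt{1-\delta^2}\,\|\z_k\|\,\|\nabla f(\x_k)\|.
\label{eq:angle}
\end{equation}
This allows a different symmetric positive definite preconditioner on each
step, provided its condition number is at most $(1+\delta)/(1-\delta)$
\cite[Theorem 2.1]{KL}. Variable preconditioning of quadratics is studied in
\cite{GY,Notay,KL}. For general $f$, the worst case of an exact line search
along one such direction is found in \cite{dKGT}.

\begin{theorem}\label{thm:flex}
Let $0<\delta<1$, and let $s_\delta\in(0,1)$ be the optimal value of the
two-variable problem \eqref{eq:sdelta} below. There are $K_1,K_2>0$, depending
only on $q$ and $\delta$, for which the following hold.
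\begin{enumerate}
\item[(a)] Every run of flexible CG on a function satisfying \eqref{eq:class} has
$$f(\x_k)-f(\x^*)\le K_1(1-s_\delta^2)^k(f(\x_0)-f(\x^*))\quad\mbox{for all }k.$$
\item[(b)] For every $N$, some such run with $\x_0\neq\x^*$ has
$$f(\x_k)-f(\x^*)\ge K_2(1-s_\delta^2)^k(f(\x_0)-f(\x^*))\quad\mbox{for all }k\le N.$$
\item[(c)] As $(q,\delta)\to(0,0)$, we have $s_\delta(s_\delta+\delta)/\sqrt{2q}\to1$.
\end{enumerate}
\end{theorem}

In particular, let $\delta=cq^{1/4}$ with $c$ fixed and $q$ small. Then the rate
in \eqref{eq:KV} holds on the whole class if $c<\sqrt2-1$ and fails if
$c>\sqrt2-1$.

Sections~\ref{sec:ag} and~\ref{sec:cg} state the two methods, and
Section~\ref{sec:frame} isolates what they have in common. The potential is
introduced in Section~\ref{sec:pot} and analyzed in Section~\ref{sec:ana}.
Section~\ref{sec:flex} adapts it to variable preconditioners.
Section~\ref{sec:lower} proves both lower bounds with one construction, and
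Section~\ref{sec:disc} describes a bounded-memory variant and what remains open.

\section{Accelerated gradient with new constants}
\label{sec:ag}

We use the three-sequence form of Nesterov's method \cite{Nes}, with two
constants $\mu$ and $\theta$.
\begin{align}
&\mbox{\bf AG method}\notag\\
&\x_1:=\x_0-\nabla f(\x_0)/L;\quad\w_0:=\x_1\notag\\
&\mbox{for }k:=1,2,\ldots\notag\\
&\qquad\y_k:=(\x_k+\theta\w_{k-1})/(1+\theta)\label{eq:yupd}\\
&\qquad\x_{k+1}:=\y_k-\nabla f(\y_k)/L\notag\\
&\qquad\w_k:=(1-\mu)\w_{k-1}+\mu(\y_k-\nabla f(\y_k)/\ell)\label{eq:wupd}\\
&\mbox{end}\notag
\end{align}
The standard constants are $\mu=\theta=\sqrt q$. We instead introduce a third
constant $\sigma\ge0$ and require
\begin{equation}
\sigma^2\le\mu<1,\qquad\mu^2+2q\sigma\mu+q^2=2q(1+\sigma),\qquad
\theta=\frac{\mu+q\sigma}{1+\sigma}.
\label{eq:params}
\end{equation}
Theorem~\ref{thm:main} refers to $(\sigma,\mu)=(s,s^2)$, for which the middle
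equation is $H(s)=0$. The bound \eqref{eq:simple} refers to
$(\sigma,\mu)=(0,\sqrt{2q-q^2})$.

\section{Conjugate gradient as subspace minimization}
\label{sec:cg}

The second method needs no knowledge of $\ell$ or $L$.
\begin{align*}
&\mbox{\bf CG method}\\
&V_0:=\{{\bf0}\}\\
&\mbox{for }k:=0,1,2,\ldots\\
&\qquad\z_k:=\nabla f(\x_k)\qquad
\mbox{(flexible CG: any $\z_k\neq{\bf 0}$ satisfying \eqref{eq:angle})}\\
&\qquad V_{k+1}:=V_k+\spn\{\z_k\}\\
&\qquad\x_{k+1}:=\mbox{argmin}\{f(\x):\x\in\x_0+V_{k+1}\}\\
&\mbox{end}
\end{align*}
By strong convexity, $\x_k$ is characterized by
\begin{equation}
\x_k-\x_0\in V_k,\qquad\nabla f(\x_k)\perp V_k.
\label{eq:orth}
\end{equation}
On a quadratic, the choice $\z_k=\nabla f(\x_k)$ reproduces linear CG. The
classical Chebyshev bound \cite{Daniel} then gives the smaller factor
$((1-\sqrt q)/(1+\sqrt q))^2$. Thus the worst cases in Theorem~\ref{thm:main}
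cannot be quadratic.

\section{A common framework}
\label{sec:frame}

Consider any method that evaluates gradients at points
$\y_0=\x_0,\y_1,\y_2,\ldots$, and write
$$\g_k=\nabla f(\y_k),\qquad\v_k=\y_k-\g_k/L.$$
Set $\w_0=\v_0$ and define $\w_k$ by \eqref{eq:wupd}, whether or not the method
computes it. Our analysis uses only the two conditions
\begin{align}
\g_k^T\left[(\v_{k-1}-\y_k)+\theta(\w_{k-1}-\y_k)\right]&=0&&(k\ge1),
\label{eq:U1}\\
f(\x_{k+1})&\le f(\v_k)&&(k\ge0).\label{eq:U2}
\end{align}

For AG we have $\x_{k+1}=\v_k$, and the bracket in \eqref{eq:U1} is zero by
\eqref{eq:yupd}. For CG we take $\y_k=\x_k$. By induction, $\v_{k-1}$ and
$\w_{k-1}$ lie in $\x_0+V_k$. Hence \eqref{eq:U1} follows from \eqref{eq:orth},
and \eqref{eq:U2} from minimality. The principle that a subspace search and a
fixed recurrence can cancel the same inner product is developed systematically
in \cite{DT20}.

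\section{A potential with a negative term}
\label{sec:pot}

Let $F_k=f(\y_k)-\|\g_k\|^2/(2L)-f(\x^*)$. By \eqref{eq:class},
$F_k\ge f(\v_k)-f(\x^*)\ge0$. Our potential is
\begin{equation}
\Psi_k=\|\w_k-\x^*\|^2+\frac{2(1-q)}{\ell}F_k
-\frac{\sigma}{1+\sigma}\|\w_k-\v_k\|^2,
\label{eq:pot}
\end{equation}
and we will prove that
\begin{equation}
\Psi_k\le(1-\mu)\Psi_{k-1},\qquad k=1,2,\ldots.
\label{eq:decr}
\end{equation}
The first two terms follow the pattern of \cite{KV16}. The use of $F_k$ in place
of the objective residual comes from analyses of the optimized gradient method;
see \cite{PPR}. The last term is needed to reach the exact rate. Potentials with
an indefinite quadratic part were used for AG in \cite{DSZ}.

For the rest of the paper we scale and translate so that $L=1$, $\ell=q$,
$\x^*={\bf0}$ and $f(\x^*)=0$. Any two points $\y_i,\y_j$, with gradients
$\g_i,\g_j$ and gradient steps $\v_i,\v_j$, satisfy \cite[Theorem 4]{THG}
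$$f(\y_i)\ge f(\y_j)+\g_j^T(\y_i-\y_j)+\frac12\|\g_i-\g_j\|^2
+\frac{q}{2(1-q)}\|\v_i-\v_j\|^2.$$
With the notation
$$\u_k=\g_k-q\y_k,\qquad\varphi_k=(1-q)F_k-\frac q2\|\v_k\|^2,$$
this inequality, multiplied by $1-q$, becomes
\begin{equation}
\varphi_i\ge\varphi_j+\u_j^T(\v_i-\v_j).
\label{eq:interp}
\end{equation}
At the minimizer, $\u$, $\v$ and $\varphi$ all vanish. Taking the minimizer as
point $j$ shows that $\varphi_k\ge0$. Next take $j=k$. Add $r$ times the case
$i=k-1$ to $1-r$ times the case in which point $i$ is the minimizer. For every
$r\in[0,1]$ this gives
\begin{equation}
\varphi_k-r\varphi_{k-1}\le\u_k^T(\v_k-r\v_{k-1}),
\label{eq:key}
\end{equation}
which is the weighted off-by-one inequality of \cite{LRP}.

Finally, put $\lambda=q(1-\sigma)/2$. Then
$(q/2)\Psi_k=\varphi_k+M(\w_k,\v_k)$, where
$$M(\w,\v)=\frac{q\,(\|\w\|^2+2\sigma\w^T\v+\|\v\|^2)}{2(1+\sigma)}
=\lambda\|\v\|^2+\frac{q\,\|\w+\sigma\v\|^2}{2(1+\sigma)}.$$
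Since $\varphi_k\ge0$, the potential controls $F_k$ in spite of its negative term:
\begin{equation}
\frac q2\Psi_k\ge\varphi_k+\lambda\|\v_k\|^2\ge(1-\sigma)(1-q)F_k.
\label{eq:control}
\end{equation}

\section{Analysis of the two methods}
\label{sec:ana}

Fix $k\ge1$ and let $r=1-\mu$. By \eqref{eq:key},
$$\frac q2(\Psi_k-r\Psi_{k-1})\le
R:=(\g_k-q\y_k)^T(\v_k-r\v_{k-1})+M(\w_k,\v_k)-rM(\w_{k-1},\v_{k-1}).$$
Suppose we add a vector $\h$ to each of $\y_k,\v_k,\v_{k-1},\w_k,\w_{k-1}$ while
holding $\g_k$ fixed. Because
$$M(\w+\h,\v+\h)=M(\w,\v)+q\h^T(\w+\v)+q\|\h\|^2,$$
the change in $R$ is $\h^T[\mu\u_k+q(\w_k-r\w_{k-1})]$, and this is zero by
\eqref{eq:wupd}. We may therefore evaluate $R$ with $\h=-\y_k$. Writing
$\a=\v_{k-1}-\y_k$ and $\c=\w_{k-1}-\y_k$, we get
\begin{align*}
R&=-\|\g_k\|^2-r\g_k^T\a+M(r\c-\mu\g_k/q,\,-\g_k)-rM(\c,\a)\\
&=\left(\frac{\mu^2+2q\sigma\mu+q^2}{2q(1+\sigma)}-1\right)\|\g_k\|^2
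&&\mbox{(zero by \eqref{eq:params})}\\
&\quad-r\,\g_k^T(\a+\theta\c)&&\mbox{(zero by \eqref{eq:U1})}\\
&\quad-\frac{qr}{2(1+\sigma)}
\left(\|\a+\sigma\c\|^2+(\mu-\sigma^2)\|\c\|^2\right).
\end{align*}
Since $\mu\ge\sigma^2$, we have $R\le0$, which proves \eqref{eq:decr}.

It remains to bound $\Psi_0$. The map $\x\mapsto\x-\nabla f(\x)$ is
$(1-q)$-Lipschitz, so $\|\v_0\|\le(1-q)\|\x_0\|$. Strong convexity gives
$\|\g_0\|^2\ge2qf(\x_0)$, so $F_0\le(1-q)f(\x_0)$. As $\w_0=\v_0$, it follows
that $(q/2)\Psi_0\le(1-q)^2C_0$. Now \eqref{eq:U2}, \eqref{eq:control} and
\eqref{eq:decr} yield
$$f(\x_k)\le F_{k-1}\le\frac{(q/2)\Psi_{k-1}}{(1-\sigma)(1-q)}
\le\frac{1-q}{1-\sigma}\,C_0(1-\mu)^{k-1}.$$
The two choices of $(\sigma,\mu)$ in Section~\ref{sec:ag} give
Theorem~\ref{thm:main}(a) and \eqref{eq:simple}.

\section{Convergence with a variable preconditioner}
\label{sec:flex}

In this section $0<\delta<1$, $T=\delta^2/(1-\delta^2)$ and $\y_k=\x_k$. We drop
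\eqref{eq:params} and work with two free scalars $0<\sigma\le p<1$. Put
$$m=1-p,\quad r=1-\sigma^2,\quad\lambda=\frac{q(1-\sigma)}2,\quad
\nu=\frac{p^2-\sigma^2}{2m}=\frac r{2m}-1+\frac m2.$$
Define the quadratic form $Q(x,g)=c_1x^2-c_2xg+c_3g^2$ by
$$c_1=\frac{q(1+\sigma)}2-\frac{\sigma^2m}{2p^2},\qquad
c_2=q\sigma+\frac{\sigma^2}p,\qquad c_3=1-\frac m2-\lambda-\nu T.$$
Call $(\sigma,p)$ {\em admissible} if $Q$ is positive semidefinite. The number in
Theorem~\ref{thm:flex} is
\begin{equation}
s_\delta=\max\{\sigma:\ 0<\sigma\le p<1,\ \ c_1\ge0,\ \ c_2^2\le4c_1c_3\},
\label{eq:sdelta}
\end{equation}
that is, the largest $\sigma$ in an admissible pair.

We first check that the maximum exists. Direct calculation gives
\begin{equation}
2c_1-c_2=q-\frac{\sigma^2}{p^2},\qquad
Q(1,1)=\nu\left(\frac1{p^2}-\frac1{1-\delta^2}\right).
\label{eq:two}
\end{equation}
For $p^2=1-\delta^2$ and $\sigma^2=qp^2$ both quantities vanish. Then
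$Q=c_2(x-g)^2/2$, so this pair is admissible. If $\sigma=p$, then $Q(1,1)=0$
while $\partial_xQ(1,1)=q-1\ne0$, so such a pair is not admissible. Every
admissible pair therefore has $\nu>0$, and $p^2\le1-\delta^2$ by \eqref{eq:two}.
By compactness the maximum is attained, and a maximizer satisfies
\begin{equation}
qp^2\le\sigma^2<p^2.
\label{eq:range}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:flex}(a).}
Fix an admissible pair. Let
$$P(x,g)=Q(x,g)+\frac{\nu g^2}{1-\delta^2}
=c_1x^2-c_2xg+\left(\frac r{2m}-\lambda\right)g^2,$$
and extend $P$ to vector arguments by reading products as inner products. Let
$\Pi_k$ be the orthogonal projector onto $V_k^\perp$. The potential is now
$$\Phi_k=\varphi_k+\lambda\|\v_k\|^2+P(\Pi_{k+1}\x_k,\Pi_{k+1}\g_k).$$
For $k\ge1$, inequality \eqref{eq:key} gives
\begin{equation}
\Phi_k-r\Phi_{k-1}\le S+P(\Pi_{k+1}\x_k,\Pi_{k+1}\g_k)
-rP(\Pi_k\x_{k-1},\Pi_k\g_{k-1}),
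\label{eq:phidiff}
\end{equation}
where $S=\u_k^T(\v_k-r\v_{k-1})+\lambda\|\v_k\|^2-r\lambda\|\v_{k-1}\|^2$.

We split $S$ into the contributions of $V_k$ and $V_k^\perp$. Since
$\g_k\perp V_k$, the vectors $\u_k$ and $-q\v_k$ have the same component in
$V_k$. The contribution of $V_k$ is thus
$$-\frac{q(1+\sigma)}2\left\|(I-\Pi_k)(\v_k-(1-\sigma)\v_{k-1})\right\|^2\le0.$$
Next write $\x=\Pi_k\x_k=\Pi_k\x_{k-1}$ and $\g=\Pi_k\g_{k-1}$. The contribution
of $V_k^\perp$ is
\begin{align*}
&(\g_k-q\x)^T(\sigma^2\x-\g_k+r\g)+\lambda\|\x-\g_k\|^2-r\lambda\|\x-\g\|^2\\
&\qquad=\nu\|\g_k\|^2-P(\x,\g_k)+rP(\x,\g)
-\frac1{2m}\left\|r\g-m\g_k-\frac{\sigma^2m}p\x\right\|^2,
\end{align*}
as one sees by comparing the six coefficients. Let $\Delta=\Pi_k-\Pi_{k+1}$,
the projector onto $V_{k+1}\cap V_k^\perp$. Substituting in \eqref{eq:phidiff},
\begin{align*}
\Phi_k-r\Phi_{k-1}&\le\nu\|\g_k\|^2-P(\Delta\x_k,\Delta\g_k)\\
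&\le\nu\left(\|\g_k\|^2-\frac{\|\Delta\g_k\|^2}{1-\delta^2}\right)
&&\mbox{(since $Q\ge0$)}\\
&\le0&&\mbox{(by \eqref{eq:angle})}.
\end{align*}
The last line uses the fact that $\Delta\g_k$ is the projection of $\g_k$ onto
$V_{k+1}$, a space that contains $\z_k$.

The point $\x_k-\Delta\g_k$ is a candidate for $\x_{k+1}$, so
$f(\x_{k+1})\le F_k+\|\Pi_{k+1}\g_k\|^2/2$. The second inequality of
\eqref{eq:control}, together with $Q\ge0$, gives
$$\Phi_k\ge(1-\sigma)(1-q)F_k+\nu\|\Pi_{k+1}\g_k\|^2.$$
Hence $f(\x_{k+1})$ is at most a constant times $\Phi_k\le r^k\Phi_0$. Finally,
$\Phi_0$ is at most a constant times $f(\x_0)$, because $q\|\x_0\|^2$ and
$\|\g_0\|^2$ are at most $2f(\x_0)$. Choosing a maximizer of \eqref{eq:sdelta}
completes the proof.

\paragraph{Proof of Theorem~\ref{thm:flex}(c).}
For an admissible pair and $g>0$, the inequality $Q(1,g)\ge0$ implies
$$\frac{q(1+\sigma)}2+g^2\ge\sigma^2g+\frac{\sigma^2m}{2p^2}+\nu Tg^2
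\ge\left(\sigma^2+\sigma\delta\sqrt{1-\sigma^2/p^2}\right)g,$$
where the second step uses $a^2+b^2\ge2ab$. Taking $g^2=q(1+\sigma)/2$ bounds
the expression in parentheses by $\sqrt{2q(1+\sigma)}$. Moreover
$c_2^2\le4c_1c_3\le4q$, so \eqref{eq:two} gives $\sigma^2/p^2\le q+2\sqrt q\to0$.
Thus $s_\delta(s_\delta+\delta)\le(1+o(1))\sqrt{2q}$.

Conversely, fix $\eps\in(0,1)$ and define $\sigma>0$, $m$ and $t$ by
$$\sigma(\sigma+\delta)=(1-\eps)\sqrt{2q},\qquad
m=\frac{\delta(\sigma+\delta)}{2(1-\eps)},\qquad
t=\frac{(1-\eps)\sigma}{\sigma+\delta}.$$
Then $\sigma,m\to0$, and $\delta^2/(2m)=\sigma^2m/q=1-\eps-t$. Consequently
$c_3$ and $2c_1/q$ both equal $t+\eps+o(1)$, whereas $c_2/\sqrt{2q}=t+o(1)$. The
pair is therefore admissible once $q$ and $\delta$ are small. Since $\eps$ was
arbitrary, (c) follows.

\section{A worst-case function}
\label{sec:lower}

We now prove Theorems~\ref{thm:main}(b) and~\ref{thm:flex}(b), treating the
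first as the case $\delta=0$. We construct a trajectory that shifts by one
coordinate and shrinks on each step, and then a function that generates it.
Self-similar trajectories of a different kind are used for AG in \cite{PS}.
Hard functions defined through a convex hull appear in \cite{DT22}.

\paragraph{The scalars.}
For $\delta>0$, take a maximizer of \eqref{eq:sdelta}. Since $c_2>0$, we have
$c_1,c_3>0$. Nearby pairs are admissible exactly when the smooth function
$\min_gQ(1,g)=c_1-c_2^2/(4c_3)$ is nonnegative. This function and its derivative
with respect to $m$ must both vanish at the maximizer, since otherwise $\sigma$
could be increased. The minimizing $g$ is then $\gamma=2c_1/c_2$, and the two
conditions read
\begin{equation}
Q(1,\gamma)=0,\qquad(r-m^2)T\gamma^2=m^2J,
\label{eq:stat}
\end{equation}
where $J=\gamma^2+2\sigma^2\gamma/p^2+\sigma^2(1+m)/p^3$.

For $\delta=0$, take $\sigma=s$, $p=1$, $m=T=0$, read $\nu T$ as $0$, and again
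let $\gamma=2c_1/c_2$. The equation $c_2^2=4c_1c_3$ is then \eqref{eq:quartic},
so \eqref{eq:stat} holds. So does \eqref{eq:range}, because $s^2>\sqrt q$.

In both cases $0<\gamma\le1$ by \eqref{eq:two} and \eqref{eq:range}. Put
$$\eta=1-\gamma,\qquad\rho=\sqrt r,\qquad\alpha=(1-\sigma)/\rho,\qquad\tau=m/\rho.$$
Then $0\le\tau<\alpha<\rho<1$, $\rho=(1+\sigma)\alpha$ and
$1-\alpha^2=2\sigma/(1+\sigma)$.

\paragraph{The trajectory.}
Work in $\ell^2(\mathbb Z)$ with standard basis $\e_i$ and shift
$Z\e_i=\e_{i+1}$. Let
\begin{equation}
\gamma_0=\gamma,\qquad\gamma_{i+1}=\tau(\gamma_i+\sigma^2\rho^i/p)\quad(i\ge0),
\label{eq:gam}
\end{equation}
and for $k\in\mathbb Z$ define
$$\x_k=(\rho Z)^k\Big(\sum_{i\ge0}\rho^i\e_i+\eta\sum_{i\ge1}\alpha^i\e_{-i}\Big),
\qquad\g_k=(\rho Z)^k\sum_{i\ge0}\gamma_i\e_i.$$
As before, $\u_k=\g_k-q\x_k$ and $\v_k=\x_k-\g_k$. The main task is to prove
\begin{equation}
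(\u_j-\u_k)^T\v_k\le0\qquad\mbox{for all }j,k.
\label{eq:goal}
\end{equation}
By self-similarity we may take $k=0$. Let $E_j=(\u_j-\u_{j+1})^T\v_0$. It
suffices to show that $E_0=0$, that $E_j\ge0$ for $j\ge1$, and that $E_j\le0$
for $j\le-1$.

\paragraph{The equation $E_0=0$.}
Let $\Sigma_1=\sum\rho^i\gamma_i$ and $\Sigma_2=\sum\gamma_i^2$. We sum
\eqref{eq:gam} over $i$ in three ways: after multiplying by $\rho^{i+1}$, after
squaring, and after multiplying by $\rho\gamma_i$. The results are
$$\Sigma_1=\frac\gamma p+\frac m{p^2},\qquad
(r-m^2)(\Sigma_2-\gamma^2)=m^2J,\qquad
\g_1^T\g_0=m\Big(\Sigma_2+\frac{\sigma^2\Sigma_1}p\Big).$$
Comparison with \eqref{eq:stat} shows that
\begin{equation}
\Sigma_2=(1+T)\gamma^2=\gamma^2/(1-\delta^2).
\label{eq:Sigma2}
\end{equation}
Let $\d=\sum_{i\ge0}\alpha^i\e_{-i}$. Then $\x_0-\x_1=\gamma\e_0+\sigma\eta\d$,
and the part of $\v_0$ with nonpositive indices is $\eta\d$. Hence
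$q(\x_0-\x_1)^T\v_0=q\eta-\lambda\eta^2$. Also
$(\g_0-\g_1)^T\x_0=\sigma^2\Sigma_1$. These formulas give the first line below,
and the second is the definition of $Q$ rearranged:
\begin{align*}
E_0&=\sigma^2\Sigma_1/p-p\Sigma_2-q\eta+\lambda\eta^2,\\
Q(1,\gamma)&=q\eta-\lambda\eta^2-\frac{\sigma^2m}{2p^2}-\frac{\sigma^2\gamma}p
+\Big(1-\frac m2-\nu T\Big)\gamma^2.
\end{align*}
Their sum is $mJ/2-(pT+\nu T)\gamma^2$. This is plainly zero if $\delta=0$. If
$\delta>0$, it is zero by \eqref{eq:stat}, since $p+\nu=(r-m^2)/(2m)$. As
$Q(1,\gamma)=0$, we conclude that $E_0=0$.

\paragraph{The signs of the other $E_j$.}
Identify $\e_i$ with the function $\zeta^i$ on the unit circle. Then
$\x_0=N_x/D$ and $\g_0=N_g/D$, where
\begin{align*}
D&=(1-\rho\zeta)(1-\tau\zeta)(\zeta-\alpha),\\
N_x&=(1-\tau\zeta)\,[\zeta-\alpha+\eta\alpha(1-\rho\zeta)],\\
N_g&=(\zeta-\alpha)\,[\gamma(1-\rho\zeta)+\sigma^2\tau\zeta/p].
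\end{align*}
Both numerators equal $-\alpha\gamma$ at $\zeta=0$. At $\zeta=\rho$, the rational
function $(N_g-qN_x)/D$ equals $(c_2\gamma-2c_1)/\sigma^2=0$. So there are real
$a_0,a_1,b_0,b_1$ with
\begin{equation}
N_g-qN_x=(\zeta-\rho)(a_0-a_1\zeta),\qquad N_x-N_g=\zeta(b_0+b_1\zeta),
\label{eq:factor}
\end{equation}
and $a_0=(1-q)\alpha\gamma/\rho>0$.

Let $W_j=W_{-j}>0$ be the Fourier coefficients of
$W=|(1-\alpha\zeta)(1-\tau\zeta)|^{-2}$. On the circle,
$(1-\rho\zeta)(\zeta-\rho)\bar\zeta=|1-\rho\zeta|^2$. By Parseval's identity,
$\rho^{-j}E_j$ is therefore the mean of
$\zeta^j(a_0-a_1\zeta)(b_0+b_1\bar\zeta)W$, that is,
$$\rho^{-j}E_j=(a_0b_0-a_1b_1)W_j+a_0b_1W_{j-1}-a_1b_0W_{j+1}.$$
With $\omega=W_1/W_0$, the equation $E_0=0$ says that
\begin{equation}
a_0(b_0+\omega b_1)=a_1(b_1+\omega b_0),
\label{eq:E0}
\end{equation}
and so
\begin{equation}
\rho^{-j}E_j=a_0b_1(W_{j-1}-\omega W_j)+a_1b_0(\omega W_j-W_{j+1}).
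\label{eq:Ej}
\end{equation}

The function $(1-\alpha\bar\zeta)(1-\tau\bar\zeta)W$ contains no negative powers
of $\zeta$. Hence $W_{j+1}=(\alpha+\tau)W_j-\alpha\tau W_{j-1}$ for $j\ge0$. The
case $j=0$ gives $\omega=(\alpha+\tau)/(1+\alpha\tau)<1$. The successive ratios
$W_{j+1}/W_j$, starting from $j=-1$, are $1/\omega,\omega,\ldots$. They are
generated by the nondecreasing map $t\mapsto\alpha+\tau-\alpha\tau/t$, so they
do not increase. Thus $W_{j+1}\le\omega W_j$ for $j\ge0$. Both parentheses in
\eqref{eq:Ej} are consequently nonnegative for $j\ge1$ and, by symmetry,
nonpositive for $j\le-1$. It remains to prove $b_0,b_1>0$, for then $a_1>0$ by
\eqref{eq:E0}.

Evaluate \eqref{eq:factor} at $\zeta=\alpha$ and at $\zeta=1/\tau$. (If $\tau=0$,
compare leading coefficients in place of the latter.) With
$\beta=(\rho-\tau)\gamma-\sigma^2\tau/p$, this gives
\begin{equation}
\begin{aligned}
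a_0-\alpha a_1&=(1-\alpha\tau)q\eta,&\qquad
b_0+\alpha b_1&=(1-\alpha\tau)\sigma\eta,\\
a_1-\tau a_0&=(1-\alpha\tau)\beta/p,&
b_1+\tau b_0&=(1-\alpha\tau)\beta.
\end{aligned}
\label{eq:res}
\end{equation}
By the formula for $\omega$, equation \eqref{eq:E0} is equivalent to
$$(1-\tau^2)(a_0-\alpha a_1)(b_0+\alpha b_1)
=(1-\alpha^2)(a_1-\tau a_0)(b_1+\tau b_0).$$
Therefore $\beta^2=(X\sigma\eta)^2$, where $X>0$ is defined by
$$X^2=\frac{qp(1-\tau^2)}{\sigma(1-\alpha^2)}
=\frac{qp(1+\sigma)(r-m^2)}{2\sigma^2r}.$$
Now $r-m^2=2mp+p^2-\sigma^2$ lies strictly between $2mp$ and $2p$. Using $c_1>0$
for the first estimate and \eqref{eq:range} for the second,
$$X^2>\frac{m(r-m^2)}{2pr}\ge\tau^2,\qquad
\alpha^2X^2=\frac{qp(r-m^2)}{2\sigma^2(1+\sigma)}<\frac{qp^2}{\sigma^2}\le1.$$
Since $\gamma+\eta=1$, we also have
$$\beta+X\sigma\eta=\gamma\,\frac{p^2-\sigma^2}{p\rho}
+\sigma\eta\Big(X-\frac{\sigma\tau}p\Big)>0.$$
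It follows that $\beta=X\sigma\eta>0$. Solving \eqref{eq:res} now yields
$$b_0=\sigma\eta(1-\alpha X)>0,\qquad b_1=\sigma\eta(X-\tau)>0.$$
This completes the proof of \eqref{eq:goal}.

\paragraph{The function.}
Let $\mathcal H$ be the closed span of $\d,\e_1,\e_2,\ldots$. It contains $\v_0$,
and it contains $\x_k$ and $\g_k$ for $k\ge1$. Discard the indices $k<0$, and
replace $\x_0,\g_0,\u_0$ by their projections onto $\mathcal H$. This changes
neither $\v_0$ nor any product $\u_j^T\v_k$, so \eqref{eq:goal} still holds.

Let $\mathcal C$ be the closed convex hull of $\u_0,\u_1,\ldots$. It is bounded,
and it contains ${\bf0}=\lim\u_k$. On $\mathcal H$ define
$$f(\x)=\frac q2\|\x\|^2
+\max_{\u\in\mathcal C}\left(\u^T\x-\frac{\|\u\|^2}{2(1-q)}\right).$$
The second term is convex. Its gradient is the projection of $(1-q)\x$ onto
$\mathcal C$, which is $(1-q)$-Lipschitz in $\x$. Thus $f$ satisfies
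\eqref{eq:class} and has minimum value $0$ at ${\bf0}$. Because
$(1-q)\x_k=\u_k+\v_k$, inequality \eqref{eq:goal} says exactly that the
projection of $(1-q)\x_k$ is $\u_k$. Hence
\begin{equation}
\nabla f(\x_k)=\g_k,\qquad
f(\x_k)=\frac q2\|\x_k\|^2+\frac{\|\u_k\|^2+2\u_k^T\v_k}{2(1-q)}.
\label{eq:values}
\end{equation}
By self-similarity there is a $G>0$ with $f(\x_k)=r^kG$ for $k\ge1$. Projection
did not increase $\|\x_0\|$ or $\|\u_0\|$, so $f(\x_0)\le G$.

Take $\z_0=\d$ and $\z_k=\e_k$ for $k\ge1$, so that
$V_k=\spn\{\d,\e_1,\ldots,\e_{k-1}\}$. For $k\ge1$, the vectors $\x_k$ and $\x_0$
agree in the coordinates $i\ge k$, and $\g_k$ is supported on those coordinates.
So \eqref{eq:orth} holds.

If $\delta=0$, then each $\g_k$, including the projected $\g_0$, is a nonzero
multiple of $\z_k$. The $\x_k$ are therefore the CG iterates, and
$f(\x_k)\ge r^kf(\x_0)$. Strong convexity gives $f(\x_0)\ge C_0/2$.

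If $\delta>0$, then \eqref{eq:angle} holds for $k\ge1$ by \eqref{eq:Sigma2}. To
obtain it for $k=0$, move the starting point to $\x_1+t\d$, which preserves
\eqref{eq:orth}. Since $\mathcal C$ is bounded, the gradient there is
$qt\d+O(1)$ as $t\to\infty$. So \eqref{eq:angle} holds for some $t$ that depends
only on $q$ and $\delta$, and we may take $K_2=\min\{1,G/f(\x_1+t\d)\}$.

Finally, given $N$, restrict $f$ to the span of the starting point, the vectors
$\z_0,\ldots,\z_N$, and the gradients at iterates $0,\ldots,N$. The restriction
satisfies \eqref{eq:class} and has the same first $N$ steps. Its domain is finite
dimensional, of dimension $N+2$ when $\delta=0$. Both lower bounds are proved.

\section{Discussion}
\label{sec:disc}

The growing subspace of Section~\ref{sec:cg} is not essential to
Theorem~\ref{thm:main}. Suppose $\ell$ and $L$ are known, and let $\x_{k+1}$
minimize $f$ over
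$$\x_k+\spn\{\g_k,\ \g_{k-1},\ \x_k-\x_{k-1},\ \w_k-\x_k\},$$
omitting the undefined vectors when $k=0$. This set contains $\v_k$ and $\w_k$,
so \eqref{eq:U1} and \eqref{eq:U2} hold and part (a) applies. The set lies in
$\x_0+V_{k+1}$, and on a quadratic it contains the linear CG iterate, so the
method reduces to linear CG. It also contains the next iterate of our example
with $\delta=0$. This is immediate for $k\le1$, and for $k\ge2$ it follows from
$\x_k-\x_{k+1}=\g_k+\sigma\eta(\rho Z)^k\d$ and $Z^k\d=\e_k+\alpha Z^{k-1}\d$.
So part (b) applies too, and a four-dimensional search has the same worst-case
rate as a search over all past gradients.

Our results assume exact subspace minimization, and they say nothing about
recurrences such as Fletcher--Reeves. They also concern the rate rather than the
best constant at a given $k$: the two bounds in Theorem~\ref{thm:main} differ by
a factor that tends to $2$ as $q\to0$. Allowing $\sigma$ and $\mu$ to vary with
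the iteration is a natural way to try to close that gap. Lastly, the dimension
of our examples grows with the number of steps, and the rate of the
four-dimensional search in a fixed dimension remains open.

\end{document}
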